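# The Frisch-Kalman Problem Beyond the Radius of Tight Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Rantzer and Qiu gave a semidefinite relaxation for splitting an $n\times n$ covariance matrix into a rank-$r$ part $\hat\Omega$ and a diagonal noise part. It is tight whenever the Frobenius norm of the noise is below an explicit radius $\phi(\hat\Omega)\sigma_r(\hat\Omega)$. This paper asks what it costs to exceed that radius by a factor $\rho$. For noise of norm at most $\sigma_r(\hat\Omega)$, the answer is $n^{\Theta(\rho^2)}$. A randomized algorithm recovers the decomposition to any accuracy with $n^{O(\rho^2)}$ times polynomial work, and no algorithm has exponent $o(\rho^2)$ unless the randomized exponential time hypothesis fails. Without the restriction on the noise, the exponent is $O(\rho^4)$. In particular, every constant multiple of the radius is reached in polynomial time, at every rank and with no incoherence or randomness assumption.

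## I. Introduction

Linear relations among measured quantities are obscured once every measurement carries an error. In the scheme of Frisch and Kalman [1], [2], the errors are uncorrelated with each other and with the true data. The observed covariance matrix is then
$$\Sigma=\hat\Omega+\Delta,$$
where $\Delta$ is nonnegative and diagonal, $\hat\Omega$ is positive semidefinite, and the relations form the kernel of $\hat\Omega$. One looks for such a decomposition with $\hat\Omega$ of low rank.

This problem is NP-hard [3]. It becomes tractable when the rank is constant [3], [4], or when the kernel has a geometry that makes trace minimization exact [5]. Zhao, Rantzer and Qiu [6] identified a third source of tractability, namely small noise. They associated a number $\phi(\hat\Omega)$ with the kernel, and proved that their convex relaxation is tight if
$$\|\Delta\|_F<\phi(\hat\Omega)\,\sigma_r(\hat\Omega).\tag{1}$$

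Is this radius a feature of one relaxation, or does it measure the difficulty of the problem itself? In this paper, we multiply it by a factor $\rho$ and study the complexity as a function of $\rho$. For noise with $\|\Delta\|_F\le\sigma_r(\hat\Omega)$, we prove the following.

- The decomposition can be computed in randomized time $n^{O(\rho^2)}$, times a polynomial in the input length and the number of digits requested (Theorem 1).
- The exponent has the optimal order under the randomized exponential time hypothesis (Theorem 2 and Corollary 2).
- The number of such decompositions of one matrix is at most $n^{O(\rho^2)}$, up to a squared logarithm of its condition number, and it can be $n^{\Omega(\rho^2)}$ (Corollaries 1 and 2).

Thus (1) is not the limit of polynomial-time methods, but it is the unit in which their exponent is measured.

The algorithm repeatedly projects a Gaussian vector onto a convex set that contains the unknown noise. The main point is that this set has small Gaussian width, because the quadratic term of the problem is a Hadamard product. Searching a set of small metric entropy is an established strategy; see, for instance, [7]. Our projection estimate is the usual one for constrained least squares [8], and our change of Gaussian measure is the one used to prove the dual Sudakov inequality [9]. The lower bound uses Schur complements to turn diagonal unknowns into polynomial equations, as in [3]. The additional difficulty here is to control $\phi$ up to a constant factor while keeping the noise nonnegative.

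Section II fixes notation and states the results we quote. Section III develops the algorithm, and Section IV proves the lower bound. Section V compares the guarantee with existing ones, and Section VI concludes.

## II. Preliminaries

### A. Notation

As in [6], $\mathbb S^n$, $\mathbb S^n_+$, $\mathbb S^n_{++}$ and $\mathbb S^n_0$ are the symmetric, positive semidefinite, positive definite and zero-diagonal symmetric matrices. The diagonal and nonnegative diagonal matrices form $\mathbb D^n$ and $\mathbb D^n_+$. The diagonal part of $X$ is $\operatorname{diag}(X)$, and $\operatorname{diag}^*(x)$ is the diagonal matrix with diagonal $x$.

The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. The set of its $r$-term truncated singular value decompositions is $\operatorname{svd}_r(X)$, and $[X]_r$ is the element of this set when it is unique. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and
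$$|X|_1=\sum_{i,j}|X_{ij}|,\qquad |X|_\infty=\max_{i,j}|X_{ij}|.$$
The entrywise product is $X\circ Y$, the pseudoinverse is $X^\dagger$, and the range is $\mathcal R(X)$. Throughout, $g$ is a standard Gaussian vector in $\mathbb R^n$.

### B. Frisch-Kalman Problem and the Radius of Tight Relaxation

Let $\Sigma\in\mathbb S^n_{++}$. A *decomposition of rank $r$* is an identity $\Sigma=\hat\Omega+\Delta$ with $\hat\Omega\in\mathbb S^n_+$ of rank $r$ and $\Delta\in\mathbb D^n_+$. The least possible rank is $\operatorname{mr}(\Sigma)$. Following [6], we treat one rank $1\le r<n$ at a time.

Let $V$ be an isometry onto $\ker\hat\Omega$, and define $\mathbf E:\mathbb S^{n-r}\to\mathbb D^n$ by $\mathbf E(X)=\operatorname{diag}(VXV^T)$. The quantity introduced in [6] is
$$\phi(\hat\Omega)=\inf_{\Gamma\in\mathbb D^n_+\setminus\{0\}}\frac{\|\Gamma\|_F}{\|\mathbf E^\dagger(\Gamma)\|}$$
if $\mathbf E$ is surjective, and $\phi(\hat\Omega)=0$ otherwise. Surjectivity requires $n\le(n-r)(n-r+1)/2$. When equality holds, we say that $r$ is at the *Ledermann bound*.

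**Definition 1.** Let $\kappa\le\rho$ be positive integers. A decomposition of rank $r$ is *$(\rho,\kappa)$-admissible* if
$$\|\Delta\|_F\le\min\{\rho\,\phi(\hat\Omega),\ \kappa\}\,\sigma_r(\hat\Omega).$$
An *$\varepsilon$-solution* is a matrix $\Delta'\in\mathbb D^n_+$ such that $\Sigma-\Delta'$ is within Frobenius distance $\varepsilon$ of a positive semidefinite matrix of rank at most $r$.

Exact solutions may be irrational, so we ask for running times polynomial in $\log(1/\varepsilon)$. Since $\Sigma$ is nonsingular, we have $\Delta\ne0$, and admissibility implies $\phi(\hat\Omega)>0$.

**Lemma 1.** *Let $\phi=\phi(\hat\Omega)>0$, $\hat P=VV^T$ and $M(z)=V\mathbf E^\dagger(\operatorname{diag}^*(z))V^T$. Then $\phi\le(n-r)/n$. Moreover, for all $a,b\in\mathbb R^n$,*
$$\mathbb E\,\big(a^TM(g)b\big)^2\le 2\phi^{-2}\|\hat Pa\|^2\|\hat Pb\|^2.\tag{2}$$

*Proof.* The matrix $M(z)$ has diagonal $z$ and equals $\hat PM(z)\hat P$. Hence $1=e_i^TM(e_i)e_i\le\hat P_{ii}/\phi$, and summing over $i$ gives the first claim.

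Splitting $z$ into its positive and negative parts gives $\|M(z)\|\le\sqrt2\|z\|/\phi$. The linear functional $z\mapsto a^TM(z)b$ therefore has norm at most $\sqrt2\|\hat Pa\|\|\hat Pb\|/\phi$, which is (2). ∎

Consequently, every decomposition within $\rho$ times the radius is $(\rho,\rho)$-admissible. It is even $(\rho,1)$-admissible if $\rho\le n/(n-r)$.

### C. Standard Tools

**(T1)** If $H=\sum_l g_lH_l$ with fixed $H_l\in\mathbb S^n$, then $\mathbb E\|H\|\le\sqrt{2\|\mathbb EH^2\|\log(2n)}$ [10, Theorem 4.1.1]. The expected largest modulus of $q$ centered Gaussian variables of variance at most $v$ is at most $\sqrt{2v\log(2q)}$.

**(T2)** Let $G\in\mathbb S^L_0$ have independent uniform signs above the diagonal, and let $K\in\mathbb S^L$ have rows of norm at most $\alpha$. Then, for $\theta>0$,
$$\Pr\Big(\|G\circ K\|>3\alpha+15|K|_\infty\sqrt{\log L}+\theta\Big)\le e^{-\theta^2/(16|K|_\infty^2)}.$$
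This combines the bound on the mean in [11, Theorem 1.1 and Corollary 3.2] with convex concentration [12, Theorem 6.10].

**(T3)** The multicolored clique problem asks whether a graph with $m$ parts of $N$ vertices each has a clique meeting every part. It has no bounded-error algorithm of running time $f(m)N^{o(m)}$ with $f$ computable, unless the randomized exponential time hypothesis fails [13], [14, Chapter 14]. This hypothesis states that, for some $c>0$, 3-SAT in $q$ variables has no bounded-error algorithm of running time $O(2^{cq})$. The cited reductions are deterministic, so they apply equally to randomized algorithms.

## III. Proposed Randomized Approach

In this section, we fix a $(\rho,\kappa)$-admissible decomposition and write $\phi=\phi(\hat\Omega)$ and $\sigma=\sigma_r(\hat\Omega)$.

### A. Reformulation and Relaxation

Suppose that an estimate of $\Delta$ has been subtracted from $\Sigma$. What remains is a known matrix $S=\hat\Omega+D$, where $D=\operatorname{diag}^*(d)$ is unknown and may have entries of both signs. Suppose also that we know positive numbers $s$ and $R$ with
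$$s\le\sigma,\qquad \|D\|\le s/4,\qquad \|d\|\le R\le4\kappa s.\tag{3}$$
By Weyl's inequalities, $r$ eigenvalues of $S$ are at least $3s/4$, and the others lie in $[-s/4,s/4]$. Put
$$A=[S]_r^\dagger,\qquad Q=SA,\qquad P=I-Q.$$
Then $\|A\|\le4/(3s)$, and $Q$ is the orthogonal projection onto the leading $r$ eigenvectors of $S$.

Let $\mathcal C(S,R)$ be the set of $x\in\mathbb R^n$ for which there exist $C\in\mathbb S^n_+$ and $Z\in\mathbb S^n$ such that
$$P\big(S-\operatorname{diag}^*(x)-A\circ C-Z\big)P=0,\tag{4}$$
$$\|x\|\le R,\qquad \operatorname{tr}C\le R^2,\qquad |Z|_1\le13\kappa R^2/s.\tag{5}$$
This set is compact and convex. The matrix $C$ stands for $dd^T$, and $Z$ collects the terms of higher order.

**Lemma 2.** *Under (3), the vector $d$ belongs to $\mathcal C(S,R)$, even if $13$ is replaced by $12$ in (5). Moreover,*
$$\mathbb E\max_{x\in\mathcal C(S,R)}\langle g,x-d\rangle\le120\,\kappa\sqrt{\log n}\;\frac{R^2}{\phi s}.\tag{6}$$

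*Proof.* We have $Q\hat\Omega Q=[S]_r-QDQ\ge(s/2)Q$, so $B=(Q\hat\Omega Q)^\dagger$ has norm at most $2/s$. This block of $\hat\Omega$ already has rank $r$, so its Schur complement vanishes. Since $P\hat\Omega Q=-PDQ$, we obtain
$$P(S-D)P=PDBDP=P(A\circ dd^T+Z_d)P,\qquad Z_d:=D(B-A)D.$$
The resolvent identity gives $B-A=BDA$. By the Cauchy-Schwarz inequality,
$$|Z_d|_1\le\|B-A\|_F\|d\|^2\le\frac{8R^3}{3s^2}\le\frac{12\kappa R^2}{s}.$$
This proves the first claim.

Now let $(x,C,Z)$ satisfy (4) and (5). Subtracting the equation for $d$ gives
$$P\big(\operatorname{diag}^*(x-d)+A\circ(C-dd^T)+Z-Z_d\big)P=0.$$
Take the inner product with $M=M(g)$, and put $\tilde M=PMP$. Since $M$ has diagonal $g$,
$$\begin{aligned}
\langle g,x-d\rangle&=\langle M-\tilde M,\operatorname{diag}^*(x-d)\rangle-\langle A\circ\tilde M,C-dd^T\rangle-\langle\tilde M,Z-Z_d\rangle\\
&\le2R\,\|\operatorname{diag}(M-\tilde M)\|_F+2R^2\|A\circ\tilde M\|+\frac{25\kappa R^2}{s}|\tilde M|_\infty .
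\end{aligned}\tag{7}$$
The last line does not depend on $x$. We bound the means of its three terms.

First, $M-\tilde M=QM+PMQ$. By (2), its $i$th diagonal entry has standard deviation at most $2\sqrt2\|\hat PQe_i\|/\phi$. As $\hat PQ=\hat PSA=\hat PDA$, we get
$$\mathbb E\|\operatorname{diag}(M-\tilde M)\|_F\le\frac{2\sqrt2}{\phi}\|\hat PDA\|_F\le\frac{4R}{\phi s}.$$

Second, let $y$ be a unit vector. The $i$th entry of $(A\circ\tilde M)y$ is $(Pe_i)^TMP\big((Ae_i)\circ y\big)$. By (2),
$$\mathbb E\|(A\circ\tilde M)y\|^2\le\frac2{\phi^2}\sum_{i,j}A_{ij}^2y_j^2\le\frac{2\|A\|^2}{\phi^2}\le\frac4{\phi^2s^2}.$$
Thus (T1) gives $\mathbb E\|A\circ\tilde M\|\le4\sqrt{\log n}/(\phi s)$.

Third, every entry of $\tilde M$ has variance at most $2/\phi^2$, so (T1) gives $\mathbb E|\tilde M|_\infty\le4\sqrt{\log n}/\phi$.

Substituting these three bounds into (7) proves (6). ∎

The second estimate is the decisive one. The relaxation of [6] needs the spectral norm of the multiplier $M$ itself to be small, and the definition of $\phi$ bounds $\|M(g)\|$ only by $\sqrt2\|g\|/\phi$, which is of order $\sqrt n/\phi$. After the entrywise product with $A$, the factor $\sqrt n$ becomes $\sqrt{\log n}$.

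### B. Proposed Algorithm

Let $\nu$ be the number of integer powers of two in the interval $[\sigma_n(\Sigma)/(2\kappa),\,2\|\Sigma\|_F]$. Then $\nu=O(\log(2\kappa\|\Sigma\|_F/\sigma_n(\Sigma)))$, which is polynomial in the input length for rational $\Sigma$.

**Algorithm 1** (input: $\Sigma,r,\rho,\kappa,\varepsilon$)

- **Step 1.** Choose $s$ and $R_0$ independently and uniformly among these $\nu$ powers of two. Put $R_j=2^{-j}R_0$ and $\tau=R_0/(2^{14}\rho\kappa\sqrt{\log n})$.
- **Step 2.** Start from $\Delta_0=0$ and repeat $64\kappa^2$ times: draw $i$ uniformly from $\{0,\dots,n\}$ and, if $i\ne0$, add $s/4$ to the $i$th diagonal entry of $\Delta_0$. Then put $j=0$ and
$$\mathcal B=\{\Gamma\in\mathbb D^n:\ \Delta_0\le\Gamma\le\Delta_0+(s/4)I\}.$$
- **Step 3.** If $R_j\le\varepsilon$, return $\Delta_j$. Otherwise draw $v\sim\mathcal N(0,\tau^2I)$ and find the point $x$ nearest to $v$ in
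$$\mathcal C_j=\{x\in\mathcal C(\Sigma-\Delta_j,R_j):\ \Delta_j+\operatorname{diag}^*(x)\in\mathcal B\}.$$
Abandon the run if this set is undefined or empty.
- **Step 4.** Put $\Delta_{j+1}=\Delta_j+\operatorname{diag}^*(x)$, increase $j$ by one, and go to Step 3.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. If $\Sigma=\hat\Omega+\Delta$ is any $(\rho,\kappa)$-admissible decomposition of rank $r$, then Algorithm 1 returns $\Delta'\in\mathbb D^n_+$ with $\|\Delta'-\Delta\|_F\le\varepsilon$ with probability at least*
$$\nu^{-2}\,n^{-c_0\rho^2\kappa^2}.$$
*For rational data, one run can be implemented in time polynomial in $\rho$ and the bit lengths of $\Sigma$ and $\varepsilon$.*

*Proof.* **Initialization.** The matrix $\Sigma-\Delta$ is singular, and $0\le\Delta\le\operatorname{diag}(\Sigma)$. Hence $\sigma_n(\Sigma)\le\|\Delta\|_F\le\|\Sigma\|_F$. Also, $\|\Delta\|_F/\kappa\le\sigma\le\|\Sigma\|$. With probability at least $\nu^{-2}$, Step 1 therefore gives
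$$\sigma/2\le s\le\sigma,\qquad\|\Delta\|_F\le R_0\le2\|\Delta\|_F.$$
On this event, admissibility implies
$$R_0\le4\kappa s,\qquad R_0\le4\rho\phi s.\tag{8}$$

The integers $q_i=\lfloor4\Delta_{ii}/s\rfloor$ satisfy $\sum q_i\le\sum q_i^2\le16\|\Delta\|_F^2/s^2\le64\kappa^2$. So, with probability at least $(n+1)^{-64\kappa^2}$, Step 2 gives $\Delta_0=(s/4)\operatorname{diag}^*(q)$. Then $\Delta\in\mathcal B$ and $\|\Delta-\Delta_0\|_F\le R_0$.

**One iteration.** Condition on a history with this initialization and with $\|\Delta-\Delta_j\|_F\le R:=R_j$. Write $\Delta-\Delta_j=\operatorname{diag}^*(d)$. Both $\Delta$ and $\Delta_j$ lie in $\mathcal B$, so (3) holds and $d\in\mathcal C_j$. Put
$$h(z)=\max_{x\in\mathcal C_j}\langle z,x-d\rangle\ge0.$$
By (6) and (8),
$$\mathbb Eh(g)\le480\rho\kappa\sqrt{\log n}\,\frac{R^2}{R_0}\le\frac{R^2}{32\tau}.\tag{9}$$
About the point found in Step 3, we use only that
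$$x\in\mathcal C_j,\qquad\|x-v\|^2\le\|d-v\|^2+R^2/8.\tag{10}$$
We claim that $\|x-d\|\le R/2$ with probability at least $\exp(-3R^2/\tau^2)$.

Suppose first that $R\le\tau$. Every fixed $x\in\mathcal C_j$ satisfies
$$\frac{\|x-d\|}{\sqrt{2\pi}}=\mathbb E\max\{0,\langle g,x-d\rangle\}\le\mathbb Eh(g)\le\frac R{32}.$$
In this case $\|x-d\|\le R/2$ with certainty.

Suppose next that $R>\tau$. Expanding (10) gives $\|x-d\|^2\le2h(v-d)+R^2/8$. It therefore suffices that $v$ lie in
$$\mathcal G=\{v:\ h(v-d)\le R^2/16\}.$$
By (9) and Markov's inequality, $\mathcal G$ has measure at least $1/2$ under $\mathcal N(d,\tau^2I)$. The density of this law with respect to $\mathcal N(0,\tau^2I)$ has second moment $\exp(\|d\|^2/\tau^2)$. The Cauchy-Schwarz inequality now gives
$$\Pr(v\in\mathcal G)\ge\tfrac14\exp(-R^2/\tau^2)\ge\exp(-3R^2/\tau^2),$$
as claimed.

**All iterations.** Since $\sum_jR_j^2\le4R_0^2/3$, the bound $\|\Delta-\Delta_j\|_F\le R_j$ persists throughout the run with probability at least
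$$\exp(-4R_0^2/\tau^2)=n^{-2^{30}\rho^2\kappa^2}.$$
Together with the initialization, this proves the probability bound.

**Finite precision.** It remains to achieve (10) in polynomial time. Let $Y$ be the left side of (4), and put $\lambda=(s/R^2)\big((R+\|v\|)^2+R^2\big)$. Drop the constraint (4), replace $13$ by $12$ in (5), and minimize
$$\|x-v\|^2+\lambda|Y|_1$$
under the remaining constraints, to additive accuracy $R^2/8$.

Comparison with $(d,dd^T,Z_d)$ gives the inequality in (10), and also $|Y|_1\le R^2/s$. Since $Y=PYP$, the triple $(x,C,Z+Y)$ satisfies (4) and (5) exactly. Thus $x\in\mathcal C_j$.

The domain of this minimization is a product of explicit convex bodies with known inner and outer balls. The objective is convex and Lipschitz. It can be evaluated to any accuracy in polynomial time, because $S$ has a spectral gap of at least $s/2$. Hence the ellipsoid method applies [15, Chapter 4], and polynomially many bits of $v$ and $x$ suffice. Runs that exceed the resulting time bound are abandoned. ∎

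Whether an output is an approximate solution can be read from the eigenvalues of $\Sigma-\Delta'$. Therefore $O(\nu^2n^{c_0\rho^2\kappa^2})$ runs at accuracy $\varepsilon/2$ produce a verified $\varepsilon$-solution with probability at least $2/3$. The exponent is $O(\rho^2)$ for $\kappa=1$. By Lemma 1, it is $O(\rho^4)$ under the sole assumption $\|\Delta\|_F\le\rho\phi\sigma$.

Uniqueness was not assumed in Theorem 1, which leads to a counting bound.

**Corollary 1.** *A matrix $\Sigma\in\mathbb S^n_{++}$ has at most $\nu^2n^{c_0\rho^2\kappa^2}$ decompositions of rank $r$ that are $(\rho,\kappa)$-admissible.*

*Proof.* For any finite collection of them and small enough $\varepsilon$, the corresponding events in Theorem 1 are disjoint. ∎

## IV. Optimality of the Exponent

We now encode cliques with $m$ vertices by decompositions with $\rho=O(\sqrt m)$. Matrix symbols are defined afresh in this section.

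### A. Embedding Quadratic Equations

Consider rational data $A\in\mathbb S^p$ with $0<A\le2I$, matrices $M_1,\dots,M_p\in\mathbb S^p_0$, a vector $b\in\mathbb R^p$, and a box $[l,u]\subset\mathbb R^p$, some of whose sides may have length zero. Define $F:\mathbb R^p\to\mathbb R^p$ by
$$F_a(y)=y^T(A\circ M_a)y-b_a.$$
Call a zero of $F$ *$\mu$-regular* if the Jacobian $J$ of $F$ at that zero satisfies
$$\max\Big\{\|c\|,\ \Big\|\sum_ac_aM_a\Big\|\Big\}\le\mu\|J^Tc\|\quad\text{for all }c\in\mathbb R^p.\tag{11}$$

**Lemma 3.** *Put $k=3p$, $n=k(k+1)/2$ and $r=n-k$. From the above data and rationals $\mu\ge1$, $\zeta>0$, one can compute in polynomial time rational $\Sigma\in\mathbb S^n_{++}$ and $\varepsilon>0$ such that $\operatorname{mr}(\Sigma)\ge r$ and the following hold.*

*(a) Every $\mu$-regular zero in $[l,u]$ gives a decomposition of rank $r$ with*
$$\|\Delta\|_F\le\min\big\{9\mu(\|u-l\|+1)\,\phi(\hat\Omega),\ 1\big\}\,\sigma_r(\hat\Omega).$$
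*Zeros at distance at least $\zeta$ give different decompositions.*

*(b) If an $\varepsilon$-solution exists, then $\|F(y)\|\le\zeta$ for some $y\in[l,u]$.*

*Proof.* **The kernel.** Name the standard basis of $\mathbb R^k$ as $e_a,f_a,f'_a$, $1\le a\le p$. Put
$$X_a=(M_a\oplus0)+f_af_a'^T+f'_af_a^T,\qquad\mathcal X=\operatorname{span}\{X_1,\dots,X_p\}.$$
The $X_a$ are linearly independent, and $\|\sum c_aX_a\|$ is at most the left side of (11). List the following vectors $w$:

- all standard basis vectors;
- all sums of two distinct standard basis vectors, except those of the form $e_i+e_j$ or $f_a+f'_a$;
- the vectors $e_i+e_j+\sum_a\big(f_a-[M_a]_{ij}f'_a\big)$ for $i<j$.

There are $n-p$ of them, and each satisfies $w^TX_aw=0$ for all $a$. The matrices $ww^T$ are linearly independent. This is clear for the first two families, and a member of the third is the only one with a nonzero entry at its position $(e_i,e_j)$. Hence they form a basis of $\mathcal X^\perp$.

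Let $W\in\mathbb R^{n\times k}$ have as rows $e_1,\dots,e_p$, then $e_1,\dots,e_p$ again, and then the other listed vectors. Scale these last rows by a positive rational so that their squared norms sum to at most $1$. Then $W$ has full column rank, no zero row, and $\|W\|^2\le3$.

Every diagonal matrix can be written uniquely as $D_1(y)+D_2(z)$, where
$$D_1(y)=\operatorname{diag}^*(y,-y,0),\qquad D_2(z)=\operatorname{diag}^*(0,z),\qquad y\in\mathbb R^p,\ z\in\mathbb R^{n-p}.$$
By construction, $W^TD_1(y)W=0$, while $z\mapsto W^TD_2(z)W$ is a bijection onto $\mathcal X^\perp$.

**The instance.** Put
$$P=WW^\dagger,\quad Q=I-P,\quad\tilde A=Q(A\oplus A\oplus I)Q,\quad B=\sum_ab_a(f_af_a'^T+f'_af_a^T).$$
For a small $t>0$, define $\varepsilon=t^3$ and
$$S=\tilde A^\dagger+t^2(W^\dagger)^TBW^\dagger,\qquad\Sigma=S+t\operatorname{diag}^*(-l,u,0)+t^{3/2}I.$$
If $D=tD_1(y)+t^2D_2(z)$, then
$$\Sigma-(S-D)=t\operatorname{diag}^*(y-l,\,u-y,\,0)+t^{3/2}I+t^2D_2(z).\tag{12}$$

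In the rest of the proof, $O(\cdot)$ hides factors that are independent of $t$ and of the chosen zero. These factors are polynomial in $n$, $\mu$, the norms of the fixed rational matrices and maps above and of their pseudoinverses, the norms of $l$ and $u$, and $\max_iP_{ii}^{-1}$. They are therefore bounded by $2^{\operatorname{poly}}$ in the input length. We take $t=4^{-q}$, with $q$ a sufficiently large polynomial in that length.

**The Schur complement.** Let $D$ be diagonal with $\|D\|\le1/6$. Since $\tilde A^\dagger\ge Q/2$, we have
$$Q(S-D)Q\ge Q/3.\tag{13}$$
The pseudoinverse of this block is $(I-\tilde AD)^{-1}\tilde A$. Its Schur complement in $S-D$, written in the basis $W$, is $t^2B-\Phi(D)$, where
$$\Phi(D)=W^TDW_D,\qquad W_D=(I-\tilde AD)^{-1}W.$$
So if $\Phi(D)=t^2B$, then $S-D$ is positive semidefinite of rank $r$, has kernel $\mathcal R(W_D)$, and satisfies $\sigma_r(S-D)\ge1/3$. Direct differentiation shows that the derivative of $\Phi$ at $D$ is $H\mapsto W_D^THW_D$.

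Put $\Psi_t(y,z)=t^{-2}\Phi\big(tD_1(y)+t^2D_2(z)\big)-B$. With $U=D_1(y)+tD_2(z)$, this reads
$$\Psi_t(y,z)=W^TD_2(z)W+W^TU(I-t\tilde AU)^{-1}\tilde AUW-B,$$
which extends smoothly to $t=0$. Since $QD_1(y)W=D_1(y)W$, we find
$$\Psi_0(y,z)=W^TD_2(z)W+2\big((A\circ yy^T)\oplus0\big)-B,\qquad\langle X_a,\Psi_0(y,z)\rangle=2F_a(y).\tag{14}$$

In particular, the Schur complement for $S-tD_1(l)$ is $O(t^2)$, so $S-tD_1(l)+t^{3/2}P>0$. Equation (12) with $y=l$ and $z=0$ now shows that $\Sigma>0$.

**Part (a).** Let $y^\star\in[l,u]$ be a $\mu$-regular zero. By (14), there is a unique $z^\star=O(1)$ with $\Psi_0(y^\star,z^\star)=0$. The derivative $T_0$ of $\Psi_0$ at this point is block triangular for the splitting $\mathbb S^k=\mathcal X\oplus\mathcal X^\perp$. By (11) and (14), it is invertible with $T_0^{-1}=O(1)$.

Near this point, $\Psi_t-\Psi_0$ and its first derivatives are $O(t)$, and the second derivatives of $\Psi_0$ are $O(1)$. Hence $\mathrm{id}-T_0^{-1}\Psi_t$ is a contraction of a ball of radius $O(t)$ about $(y^\star,z^\star)$. Its fixed point $(y,z)$ is a zero of $\Psi_t$, at which the derivative is $T=T_0+O(t)$.

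Put $D=tD_1(y)+t^2D_2(z)$, $\hat\Omega=S-D$ and $\Delta=\Sigma-\hat\Omega$. By (12),
$$\Delta=t\operatorname{diag}^*(y^\star-l,\,u-y^\star,\,0)+t^{3/2}I+O(t^2).$$
Thus $\Delta\ge0$ and $\|\Delta\|_F\le t(\|u-l\|+1)\le1/3$. Zeros at distance at least $\zeta$ give different matrices $\Delta$. As $\sigma_r(\hat\Omega)\ge1/3$, it remains to show that $\phi(\hat\Omega)\ge t/(3\mu)$.

By the chain rule,
$$T(\dot y,\dot z)=W_D^T\big(t^{-1}D_1(\dot y)+D_2(\dot z)\big)W_D.$$
Since $T$ is invertible and $W_D$ is a basis of $\ker\hat\Omega$, the operator $\mathbf E$ is bijective. Let $\Gamma$ be diagonal with $\|\Gamma\|_F=1$, and let $X\in\mathbb S^k$ solve $\operatorname{diag}(W_DXW_D^T)=t\Gamma$. Then $t\|\mathbf E^\dagger(\Gamma)\|=\|W_DXW_D^T\|$, and
$$\langle X,T(\dot y,\dot z)\rangle=\langle\Gamma,D_1(\dot y)\rangle+t\langle\Gamma,D_2(\dot z)\rangle.$$
It follows that $X=\bar X+O(t)$, where $\bar X$ is determined by
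$$\langle\bar X,T_0(\dot y,\dot z)\rangle=\langle\Gamma,D_1(\dot y)\rangle\quad\text{for all }\dot y,\dot z.$$

Taking $\dot y=0$ shows that $\bar X=\sum c_aX_a$ for some $c$. Taking $\dot z=0$ and using (14) gives $2c^TJ\dot y\le\sqrt2\|\dot y\|$, so $\|J^Tc\|\le1/\sqrt2$. By (11), $\|\bar X\|\le\mu/\sqrt2$. Since $W_D=W+O(t)$, we conclude that
$$t\|\mathbf E^\dagger(\Gamma)\|\le3\mu/\sqrt2+O(t)\le3\mu.$$

**Part (b).** Suppose that $\Delta'\in\mathbb D^n_+$ and $\Omega'\in\mathbb S^n_+$ satisfy $\|\Sigma-\Delta'-\Omega'\|_F\le\varepsilon$. Then
$$\langle P,\Delta'\rangle\le\langle P,\Sigma\rangle+O(\varepsilon)=O(t).$$
Every $P_{ii}$ is positive, so $\Delta'=O(t)$. Thus $\Sigma-\Delta'=S-D$ with $D$ diagonal and $D=O(t)$. By (13), $Q\Omega'Q\ge Q/4$. In particular, $\operatorname{mr}(\Sigma)\ge r$.

If $\Omega'$ has rank at most $r$, its Schur complement vanishes. The Schur complement is $O(1)$-Lipschitz on matrices of norm $O(1)$ whose $Q$-block is at least $Q/4$. Hence $\Phi(D)=t^2B+O(t^3)$.

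Write $D=tD_1(y)+t^2D_2(z)$, so that $y=O(1)$. From
$$t^2W^TD_2(z)W=W^TDW=\Phi(D)+O(t^2)=O(t^2)$$
we get $z=O(1)$. Therefore $\Psi_0(y,z)=O(t)$, and $F(y)=O(t)$ by (14). Finally, $\Delta'\ge0$ and (12) place $y$ within $O(\sqrt t)$ of $[l,u]$. At the nearest point of the box, $\|F\|=O(\sqrt t)\le\zeta$. ∎

### B. Encoding a Clique

In Lemma 3, the price of nonnegative noise is the diameter of the box. Encoding a choice among $N$ vertices by an indicator vector would need a box of diameter $\sqrt N$. We use the columns of a Hadamard matrix instead, since they all fit in a box of diameter $2$.

Let $N$ be a large power of two, and put $L=N^4$. Let $h_1,\dots,h_L$ be the orthonormal columns of the normalized Sylvester-Hadamard matrix. Their entries are $\pm1/\sqrt L$, and $h_1$ is constant. Let $G$ be the random sign matrix of (T2).

**Lemma 4.** *With probability tending to one as $N\to\infty$,*
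$$\Big\|G\circ\sum_{a=1}^{2N}c_ah_ah_a^T\Big\|\le\frac{10\|c\|}{\sqrt L}\quad\text{for all }c\in\mathbb R^{2N}.\tag{15}$$
*In that case $\|G\|\le10\sqrt L$.*

*Proof.* For a unit vector $c$, the matrix $K=\sum c_ah_ah_a^T$ has rows of norm $L^{-1/2}$, and $|K|_\infty\le\sqrt{2N}/L$. For large $N$, (T2) with $\theta=L^{-1/2}$ gives
$$\Pr\big(\|G\circ K\|>5/\sqrt L\big)\le e^{-N^3/32}.$$
A union bound over a $\frac12$-net of the unit sphere with at most $5^{2N}$ points proves (15). The last claim follows from $G\circ h_1h_1^T=G/L$. ∎

**Theorem 2.** *There is a randomized polynomial-time map from graphs with $m$ parts to rational instances $(\Sigma,r,\varepsilon)$, with $r$ at the Ledermann bound, such that the following hold with probability at least $0.99$.*

*(a) Every clique meeting all parts gives its own $(\rho,1)$-admissible decomposition of rank $r=\operatorname{mr}(\Sigma)$, where $\rho=\lceil20000\sqrt m\rceil$.*

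*(b) If there is no such clique, then there is no $\varepsilon$-solution. In particular, $\operatorname{mr}(\Sigma)>r$.*

*Proof.* Add isolated vertices so that every part has $N$ vertices, where $N$ is a sufficiently large power of two. Draw $G$, and assume (15).

**Variables.** For each part $i$, take a vector of variables $y^i\in\mathbb R^L$, and write $x_{i,a}=\langle h_a,y^i\rangle$. We use two kinds of *tests* $e$, each consisting of a linear form $\lambda_e$ and an interval $I_e$:

- for each part $i$, the form $\sum_{a\le N}x_{i,a}$ with the interval $\{2-N\}$;
- for each nonadjacent pair $(i,a),(i',a')$ with $i\ne i'$, the form $x_{i,a}+x_{i',a'}$ with the interval $[-2,0]$.

Signs $x_{i,a}=\pm1$, $a\le N$, satisfy $\lambda_e\in I_e$ for all $e$ exactly when the positive signs mark a clique meeting all parts.

Add one variable $w_e$ for each test, and three variables $\xi_1,\xi_2,\xi_3$. Let $y=(\xi,y^1,\dots,y^m,w)\in\mathbb R^p$, and put $\gamma=1/(4p)$.

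**Equations.** Consider the $p$ equations
$$2\gamma\xi_i\xi_j=2p\qquad(1\le i<j\le3),\tag{16}$$
$$x_{i,a}^2-x_{i,N+a}^2=1\qquad(a\le N),\tag{17}$$
$$2\gamma\xi_1x_{i,a}=0\quad(a>N),\qquad2\gamma\xi_1(w_e-\gamma\lambda_e)=0.\tag{18}$$
The box $[l,u]$ requires that $\xi_1=\xi_2=\xi_3=2p$, that $w_e\in\gamma I_e$, and that every entry of $y^i+\sum_{a\le N}h_a$ lie in $[-2/\sqrt L,\,2/\sqrt L]$. Thus $2\gamma\xi_1=1$ on the box, and
$$\|u-l\|^2\le16m+1.$$

Let $A=I+A'$, where $A'$ has the block $G/(20\sqrt L)$ on each $y^i$, the entry $\gamma$ at every off-diagonal position in the rows and columns of $\xi$, and zeros elsewhere. Then $\|A'\|\le\frac12+\gamma\sqrt{6p}\le\frac34$, so $0<A\le2I$.

Each left side in (16)–(18) has the form $y^T(A\circ M)y$ with $M\in\mathbb S^p_0$:

- For (16), take $M=e_ie_j^T+e_je_i^T$.
- For (17), take $M=20\sqrt L\;G\circ(h_ah_a^T-h_{N+a}h_{N+a}^T)$ on the block of $y^i$. This works because the matrix in parentheses has zero diagonal.
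- An equation in (18) reads $2\gamma\xi_1\langle q,y\rangle=0$, where $q$ has no $\xi$-component. Take $M=e_1q^T+qe_1^T$.

We apply Lemma 3 with $\mu=400$ and $\zeta=\gamma/4$.

**Part (a).** Given a clique $(a_1,\dots,a_m)$, put
$$\xi=(2p,2p,2p),\qquad y^i=2h_{a_i}-\sum_{a\le N}h_a,\qquad w_e=\gamma\lambda_e.$$
This is a zero in the box. Different cliques give zeros at distance greater than $2$.

In the orthonormal coordinates $(\xi,x,w)$, the Jacobian at this zero is a sum of two matrices. The first is block diagonal, with one $3\times3$ block of singular values $2,1,1$, and with scalar blocks equal to $\pm2$ or $1$. The second consists of the coefficient rows of the forms $-\gamma\lambda_e$, and has norm at most $\gamma\sqrt{pN}\le\frac14$. Hence
$$\|c\|\le\tfrac43\|J^Tc\|.$$

Next we bound $\|\sum c_aM_a\|$. Equations (16) contribute at most $\sqrt2\|c\|$. Equations (17) contribute a block diagonal matrix of norm at most $200\sqrt2\|c\|$, by (15). Equations (18) contribute a matrix $e_1q^T+qe_1^T$ with $q\perp e_1$ and $\|q\|\le\frac54\|c\|$. The total is at most $300\|c\|$, so the zero is $400$-regular.

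Since $3600(\sqrt{16m+1}+1)\le20000\sqrt m$, Lemma 3 proves (a).

**Part (b).** If an $\varepsilon$-solution exists, Lemma 3 gives a point of the box with $\|F\|\le\zeta$. By (18), $|x_{i,a}|\le\zeta$ for $a>N$, and each $\lambda_e$ is within $\zeta/\gamma=\frac14$ of $I_e$. By (17), each $x_{i,a}$ with $a\le N$ is within $2\zeta$ of a sign.

At these signs, $\lambda_e$ takes an integer value within $\frac14+2N\zeta<1$ of $I_e$. This value therefore lies in $I_e$, and the signs mark a clique meeting all parts. ∎

**Corollary 2.** *(a) Assume the randomized exponential time hypothesis. Then no bounded-error algorithm finds an $\varepsilon$-solution for all instances having a $(\rho,1)$-admissible decomposition in time*
$$f(\rho)\,n^{o(\rho^2)}\cdot\operatorname{poly}(\text{input length}),$$
*for any computable $f$.*

*(b) For every sufficiently large $\rho$ and infinitely many $n$, some $\Sigma\in\mathbb S^n_{++}$ of bit length polynomial in $n$ has $n^{\Omega(\rho^2)}$ minimum-rank decompositions that are $(\rho,1)$-admissible.*

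*Proof.* We may take $N\ge m$. Then $n$ and the input length in Theorem 2 are $N^{O(1)}$, with an absolute exponent, and $\rho^2=\Theta(m)$. Run an algorithm as in (a) at accuracy $\varepsilon/2$, stop it at its time bound, and check its output. This decides multicolored clique in time $f'(m)N^{o(m)}$, contrary to (T3).

For (b), apply Theorem 2 to the complete $m$-partite graph with $m=\lfloor(\rho/20000)^2\rfloor$. It has $N^m$ cliques meeting all parts. ∎

## V. Comparison with Existing Methods

### A. The Relaxation of Zhao, Rantzer and Qiu

Theorem 1 cannot be obtained from a sharper analysis of the method in [6]. That method returns an element of $\operatorname{svd}_r(\Sigma+\Lambda)$ for some $\Lambda\in\mathbb S^n_0$, and at the Ledermann bound its radius is exactly (1).

**Lemma 5.** *Let $r$ be at the Ledermann bound, let $\phi(\hat\Omega)>0$, and let $\eta>0$. There is a diagonal $\Delta>0$ with $\|\Delta\|_F\le(1+\eta)\phi(\hat\Omega)\sigma_r(\hat\Omega)$ such that $\hat\Omega\notin\operatorname{svd}_r(\hat\Omega+\Delta+\Lambda)$ for every $\Lambda\in\mathbb S^n_0$.*

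*Proof.* By the definition of $\phi$ and continuity, some diagonal $\Delta>0$ within this norm bound has $\|\mathbf E^\dagger(\Delta)\|>\sigma_r(\hat\Omega)$. Suppose that $\hat\Omega\in\operatorname{svd}_r(\hat\Omega+\Delta+\Lambda)$. Then the symmetric remainder $\Delta+\Lambda$ has range orthogonal to $\mathcal R(\hat\Omega)$ and norm at most $\sigma_r(\hat\Omega)$. So it equals $VXV^T$ with $\mathbf E(X)=\Delta$ and $\|X\|\le\sigma_r(\hat\Omega)$. As $\mathbf E$ is bijective, $X=\mathbf E^\dagger(\Delta)$, which is a contradiction. ∎

Exactness at sufficiently small noise is also known for a relaxation of the nearest structured rank-deficient matrix problem [16]. A guarantee that one deterministic program returns the planted decomposition can cover only one decomposition of each $\Sigma$. By Corollary 2(b), the region covered by Theorem 1 may contain many.

### B. Trace Minimization

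The exactness of trace minimization depends on the kernel of $\hat\Omega$ and not on the size of the noise. It holds when $\mathcal R(\hat\Omega)$ has coherence below $1/2$, and in general it is equivalent to an ellipsoid fitting property [5]. For Gaussian points, the threshold for this property is now known to be $n\sim(n-r)^2/4$ [17]–[19], half of what the Ledermann bound allows. Theorem 1 is complementary to these results. It restricts the noise, but it applies to every $\hat\Omega$ with $\phi(\hat\Omega)>0$, including those at the Ledermann bound.

### C. Fixed-Rank Algorithms and NP-Hardness

The algorithms of [3], [4] run in polynomial time for constant $r$, whereas the exponent in Theorem 1 does not involve $r$. The NP-hardness results of [3] are not stated in terms of the radius (1). Theorem 2 locates the hardness on that scale. For example, adding isolated vertices shows that the problem is already NP-hard under randomized reductions for $\rho=n^\delta$, for every fixed $\delta>0$.

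## VI. Conclusion and Future Work

The radius of tight relaxation in [6] governs the complexity of the Frisch-Kalman problem well beyond the range where that relaxation succeeds. For noise of norm at most $\sigma_r(\hat\Omega)$, exceeding the radius by a factor $\rho$ costs $n^{\Theta(\rho^2)}$, where the lower bound assumes the randomized exponential time hypothesis.

Three questions remain. First, when $\|\Delta\|_F/\sigma_r(\hat\Omega)$ is unbounded, our results place the exponent only between $\rho^2$ and $\rho^4$. The loss comes from the higher-order term $Z$ in Lemma 2. Second, both the algorithm and the reduction are randomized, and we do not know deterministic versions. Third, the constant $c_0$ is far too large for the guarantee to be of practical use, and the numerical behavior of Algorithm 1 has not been studied.
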